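# Large relative eigengaps of Gaussian similarities cannot overcount log-concave mixture components

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning tunes a similarity function so that its random walk has a large eigengap. We ask whether tuning can create a gap that corresponds to nothing in the distribution of the data. Let this distribution be a mixture of $K$ log-concave distributions, and let the similarity be Gaussian, with any metric. We prove that the eigenvalues $\gamma_1\le\gamma_2\le\dots$ of the population normalized Laplacian satisfy
$$\gamma_{k+1}\le C\Big(1+\frac{K}{\sqrt{k-K}}\Big)\log^3(2K)\,\gamma_k\qquad\text{for every }k>K.$$
The constant is universal. Nothing is assumed about dimension, bandwidth, mixture weights or separation. At $k=K+1$ the factor is optimal up to logarithms. For a sample, the inequality holds with high probability, up to an observable additive error, for all feature weights at once. This gives a lower confidence bound on the number of components that stays valid when the weights are learned from the same data. The bound is consistent when the components have disjoint compact supports.

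## 1 Introduction

The eigengap has two uses in spectral clustering. Its position selects the number of clusters [von Luxburg, 2007], and its size measures how far a clustering can be trusted. The second use was made precise by [Meilă, Shortreed and Xu, 2005]. They showed that clusterings whose normalized cut is near the spectral lower bound, on the scale of the eigengap, are near each other. They then learned the similarity with a criterion that rewards a large eigengap. The approach was carried over to unlabeled data in [Shortreed and Meilă, 2005].

Once the eigengap is optimized, its value as evidence needs a justification. A search over many metrics and bandwidths might produce a gap at an index unrelated to the structure of the data. The theory for mixtures explains why there is a gap at the right index when the components are well separated and the similarity suits them. To trust a learned gap we need the opposite kind of statement: that no similarity in the family has a large gap at an index that is too high.

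This paper proves such a statement for Gaussian similarities and mixtures of log-concave distributions. The components may be Gaussians of any shape, uniform distributions on convex bodies, or log-concave distributions on affine subspaces of different dimensions. They may overlap in any way. We determine, up to logarithmic factors, the largest relative eigengap that such a mixture of $K$ components can have beyond index $K$. It is $K$.

Section 2 fixes notation and section 3 poses the problem. Section 4 states the main theorem, and section 5 applies it to samples. Section 6 gives the example that shows sharpness, and section 7 discusses related work. The longer proofs follow the references.

## 2 Notation and background

Let $\mu$ be a probability measure on $\mathbb R^d$. A finite nonzero measure is *log-concave* if it has a log-concave density on some affine subspace; point masses are allowed. We call $\mu$ a *$K$-mixture* if $\mu=\mu_1+\dots+\mu_K$ with every $\mu_a$ log-concave. The mixture weights are absorbed in the $\mu_a$.

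For a positive semidefinite matrix $\Theta$, the *Gaussian similarity* is
$$S(x,y)=\exp\big(-(x-y)^T\Theta(x-y)\big).$$
The scale of $\Theta$ sets the bandwidth. When $\Theta=\mathrm{diag}(\theta)$, this is the exponential similarity of spectral learning, with weights $\theta$ and squared coordinate differences as features.

The degree, the volume measure and the random walk are
$$D(x)=\int S(x,y)\,d\mu(y),\qquad d\pi=D\,d\mu,\qquad Pf(x)=\frac1{D(x)}\int S(x,y)f(y)\,d\mu(y).$$
On $L^2(\pi)$ the operator $P$ is self-adjoint and $0\preceq P\preceq I$. The *edge measure* $dQ=S(x,y)\,d\mu(x)\,d\mu(y)$ has both marginals equal to $\pi$, and
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\iint (f(x)-f(y))^2\,dQ .$$

For a Borel set $U$, let
$$\gamma_k(U)=\inf_V\ \max_{0\ne f\in V}\ \mathcal E(f)/\|f\|^2,$$
where $V$ ranges over the $k$-dimensional subspaces of $L^2(\pi)$ whose elements vanish outside $U$. If there is no such subspace, put $\gamma_k(U)=1$. Write $\gamma_k=\gamma_k(\mathbb R^d)$. These are the eigenvalues of the normalized Laplacian $I-P$, in the min-max sense when there is continuous spectrum. The *eigengap* is $\Delta_k=\gamma_{k+1}-\gamma_k$, and the *relative eigengap* is $\gamma_{k+1}/\gamma_k$.

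A clustering $\mathcal C=\{A_1,\dots,A_k\}$ is a partition into sets of positive volume. Its multiway normalized cut and its integrality gap are
$$\mathrm{MNCut}(\mathcal C)=\sum_{j=1}^k\frac{Q(A_j\times A_j^c)}{\pi(A_j)},\qquad \mathrm{gap}(\mathcal C)=\mathrm{MNCut}(\mathcal C)-\sum_{j=1}^k\gamma_j\ \ge 0. \tag{1}$$
The stability bound of [Meilă, Shortreed and Xu, 2005] is governed by $\mathrm{gap}(\mathcal C)/\Delta_k$.

The letters $c$ and $C$ denote positive constants, which are universal unless we say otherwise.

## 3 Can an eigengap be manufactured?

The absolute eigengap can. Let $\mu$ be the standard Gaussian and choose any $2\le k\le d+1$. Give weight $1/2$ to $k-1$ coordinates and weight $0$ to the others. By Mehler's formula, the eigenvalues of $P$ are $1$, then $1/2$ repeated $k-1$ times, then $1/4$. So $\Delta_k=1/4$ at an index of our choosing, although the data have no clusters.

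The relative eigengap in this example is only $3/2$. A large relative eigengap means that the walk has $k$ modes that relax much more slowly than all the others. This is the spectral sign of $k$ well-defined clusters, and we ask whether a $K$-mixture can show it for some $k>K$.

The trivial bound $\gamma_{k+1}/\gamma_k\le1/\gamma_k$ becomes useless as the bandwidth shrinks. Nor can the components be treated one at a time. A test function built on one component has energy on every component that overlaps it, and an overlap can itself trap the walk.

## 4 The relative eigengap counts components

**Theorem 1** *There is a universal constant $C_0$ with the following property. For every $K$-mixture in any dimension, every $\Theta\succeq0$ and every $k>K$,*
$$\gamma_{k+1}\le R(K,k)\,\gamma_k,\qquad R(K,k)=C_0\Big(1+\frac K{\sqrt{k-K}}\Big)\log^3(2K). \tag{2}$$
*The same inequality holds between $\gamma_{k+1}(U)$ and $\gamma_k(U)$ for every Borel set $U$.*

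The factor is $O(K\log^3 2K)$ for all $k>K$. It falls to $O(\sqrt K\log^3 2K)$ for $k\ge2K$, and to $O(\log^3 2K)$ for $k>K^2$. The version with $U$ lets us discard points of low degree when we turn to samples.

Put $R_k=C_0\,k\log^3(2k)$. Then $R(K,k)\le R_k$ for all $K<k$, so the theorem can be used without knowing $K$.

**Corollary 2** *(a) If a distribution has $\gamma_{k+1}>R_k\gamma_k$ for some $\Theta$, then it is not a mixture of fewer than $k$ log-concave distributions.*

*(b) For a $K$-mixture and any $\Theta$, every clustering $\mathcal C$ with $k>K$ clusters has $\mathrm{MNCut}(\mathcal C)\ge\Delta_k/R(K,k)$.*

Part (a) is the contrapositive of (2). Part (b) follows from $\Delta_k\le\gamma_{k+1}$ and $\gamma_k\le\mathrm{MNCut}(\mathcal C)$. It says that if a target clustering has too many clusters, learning cannot make its cut arbitrarily small compared with the eigengap.

The proof of Theorem 1 has four steps.

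1. A large relative eigengap produces $k$ disjoint *wells*, which the walk leaves slowly and inside which it mixes quickly.
2. Since $k>K$, some well holds at most half of the within-component edge mass of each component.
3. By log-concavity, a component that leaks slowly from this well must be widely spread inside it, as measured by some Lipschitz function.
4. Quick mixing forces every Lipschitz function to be concentrated in the well.

The last two steps conflict when the relative eigengap exceeds $R(K,k)$.

## 5 Selecting the number of clusters

Let $X_1,\dots,X_n$, $n\ge2$, be an i.i.d. sample from $\mu$, and let $\Theta=\mathrm{diag}(\theta)$ with $\theta\in[0,\infty)^d$. Write $\hat\gamma_k(\theta)$ for the eigenvalues defined by the empirical measure. They come from the usual $n\times n$ similarity matrix with unit diagonal. For $\delta\in(0,1)$ put
$$\hat D_i=\frac1n\sum_jS(X_i,X_j),\qquad \kappa(\theta)=\min_i\hat D_i,\qquad \varepsilon_n(\theta)=\frac{C_1}{\kappa(\theta)^2}\sqrt{\frac{d\log(2dn/\delta)}n}.$$
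All three quantities are computed from the data.

**Theorem 3** *There is a universal constant $C_1$ such that, for every $K$-mixture, with probability at least $1-\delta$,*
$$\hat\gamma_{k+1}(\theta)\le R(K,k)\big(\hat\gamma_k(\theta)+\varepsilon_n(\theta)\big)\qquad\text{for all }\theta\in[0,\infty)^d\text{ and all }k>K.$$

The statement is uniform in $\theta$, so it does not matter how the weights are found.

> **Algorithm Select K**
>
> 1. Produce a set of candidate weight vectors by any method, which may use the sample and any labels.
> 2. Accept $k\ge2$ if some candidate $\theta$ has $\hat\gamma_{k+1}(\theta)>R_k\big(\hat\gamma_k(\theta)+\varepsilon_n(\theta)\big)$.
> 3. Output the largest accepted $k$ as $\hat K$. If none is accepted, output $\hat K=1$.

**Corollary 4** *For every $K$-mixture and every $n\ge 2$, $\Pr(\hat K\le K)\ge1-\delta$. Suppose in addition that the components have disjoint compact supports, that the candidates include $(t,\dots,t)$ for $t=1,\dots,n$, and that $\delta=1/n$. Then $\Pr(\hat K=K)\to1$ as $n\to\infty$.*

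## 6 An example: the star

One might hope that the factor in (2) could be a constant. The next example shows that it must grow almost linearly in $K$.

**Theorem 5** *For $K\ge2$ let $r=2\sqrt{\log K}$. Let $\mu$ be the equal-weight mixture in $\mathbb R^K$ whose $a$-th component is the Gaussian with mean $r^3$ and variance $r^4$ on the $a$-th coordinate axis. Take $\Theta=I/4$. Then some clustering $\mathcal C$ with $K+1$ clusters satisfies*
$$\gamma_{K+1}\le\mathrm{MNCut}(\mathcal C)\le\frac CK,\qquad\text{while}\qquad\gamma_{K+2}\ge\frac1{1+8\log^2K}.$$

**Proof** Rescaling $\mu$ changes neither $P$ nor MNCut, so give each axis the density $g(s)=\exp(s/r-s^2/2r^4)$. Put $w(s)=g(s)e^{-s^2/4}$. The edge measure has density $g(s)g(t)e^{-(s-t)^2/4}$ within an axis and $w(s)w(t)$ between two axes. Since $r\ge1$,
$$\int w\le C,\qquad\int_0^1w\ge c,\qquad\int_r^\infty w\le Ce^{-r^2/4}=C/K.$$

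Let $A_a$ be the part $s>r$ of axis $a$, and let the center $A_0$ be everything else. For $y,y'\ge0$ we have $g(r+y)g(r-y')\le e^{2+y}$. Hence the cut of $A_a$ is at most
$$\int_0^\infty\!\!\int_0^\infty e^{2+y-(y+y')^2/4}\,dy\,dy'+K\int w\int_r^\infty w\le C.$$
The cut of $A_0$ is therefore at most $CK$. Edges between axes give $\pi(A_0)\ge cK^2$. Edges inside $[r^3,r^3+1]$ give $\pi(A_a)\ge c\,g(r^3)^2=cK^4$. Thus $\mathrm{MNCut}(\mathcal C)\le C/K$, and (1) bounds $\gamma_{K+1}$.

Now split $Q$ into $K+1$ symmetric pieces: one for each axis, and one for all edges between axes. Let $f$ have mean zero under the marginal of every piece. This imposes $K+1$ linear conditions.

An axis piece is a multiple of a bivariate Gaussian with correlation $r^4/(r^4+2)$. By Mehler's formula, the energy of $f$ in this piece is at least $2/(r^4+2)$ times its squared norm in the piece.

For the last piece, let $F_a$ be the integral of $fw$ along axis $a$. Then $\sum_aF_a=0$, so the integral of $f(x)f(y)$ over the piece is $(\sum_aF_a)^2-\sum_aF_a^2\le0$. Here the energy is at least the squared norm.

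Adding the pieces gives $\gamma_{K+2}\ge2/(r^4+2)$. ∎

By Theorems 1 and 5, the supremum of $\gamma_{k+1}/\gamma_k$ over all $K$-mixtures, all $\Theta$ and all $k>K$ with $\gamma_k>0$ lies between $cK/\log^2K$ and $CK\log^3K$, for $K\ge2$.

In the example, $\mathrm{gap}(\mathcal C)/\Delta_{K+1}=O(\log^2K/K)$ as $K\to\infty$. So the stability criterion can strongly endorse a clustering that has a cluster made entirely of the tails of the components.

## 7 Discussion and conclusions

**Spectral clustering of mixtures.** The spectral embedding of a mixture is analyzed in [Schiebinger, Wainwright and Yu, 2015] and [García Trillos, Hoffmann and Hosseini, 2021]. In [Arias-Castro, 2011] the eigengap at the true number of clusters is bounded below. These results assume separation or small overlap, and they concern indices up to $K+1$. A mixture of $K$ rapidly mixing components has a lower bound on its $(K+1)$-st eigenvalue [Koehler, Lee and Vuong, 2024], and we used that argument in section 6. We know of no earlier bound on all the later relative eigengaps of a mixture that is uniform over metrics and bandwidths.

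**Eigenvalue ratios under convexity.** For the Laplacian of a single nonnegatively curved space, dimension-free bounds on the ratio of the $k$-th to the first nonzero eigenvalue are due to [Funano and Shioya, 2013] and [Liu, 2014]. Sharp bounds at low indices for convex domains are in [Tang and Zhang, 2026]. Theorem 1 is in the same spirit. However, a mixture has no uniform curvature bound, its first $K$ eigenvalues can be arbitrarily small compared with the next, and its operator here is not local.

**Counting components.** A Gaussian mixture can have more modes than components [Carreira-Perpiñán and Williams, 2003; Edelsbrunner, Fasy and Rote, 2013]. The star was suggested by the extra central mode in those constructions. One-sided confidence statements about mixture complexity go back to [Donoho, 1988], and a test of log-concavity against mixing was given in [Walther, 2002].

**Limitations.** Our constant $C_0$ is far too large to serve as a practical threshold. The error $\varepsilon_n$ is small only when every sample point has a substantial degree, so narrow bandwidths need large samples. Sharpness is proved only at $k=K+1$. Corollary 2(b) concerns the normalized cut, and we do not prove it for the smaller quantity $\mathrm{gap}(\mathcal C)$. The proof uses the Gaussian form of $S$, and it does not cover features such as absolute differences.

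Within this setting, optimizing the similarity does not destroy the meaning of the relative eigengap. If any metric raises it above $R_k$ at index $k$, then every description of the distribution as a log-concave mixture needs at least $k$ components.

## References

[Arias-Castro, 2011] Clustering based on pairwise distances when the data is of mixed dimensions. *IEEE Trans. Inform. Theory* 57.

[Brascamp and Lieb, 1976] On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

[Carreira-Perpiñán and Williams, 2003] On the number of modes of a Gaussian mixture. *Scale-Space Methods in Computer Vision*.

[Davies, 1982] Metastable states of symmetric Markov semigroups II. *J. London Math. Soc.* 26.

[Donoho, 1988] One-sided inference about functionals of a density. *Ann. Statist.* 16.

[Edelsbrunner, Fasy and Rote, 2013] Add isotropic Gaussian kernels at own risk. *Discrete Comput. Geom.* 49.

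[Funano and Shioya, 2013] Concentration, Ricci curvature, and eigenvalues of Laplacian. *Geom. Funct. Anal.* 23.

[García Trillos, Hoffmann and Hosseini, 2021] Geometric structure of graph Laplacian embeddings. *JMLR* 22.

[Gromov and Milman, 1983] A topological application of the isoperimetric inequality. *Amer. J. Math.* 105.

[Hoeffding, 1963] Probability inequalities for sums of bounded random variables. *JASA* 58.

[Kannan, Lovász and Simonovits, 1995] Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13.

[Kitaev, 2024] Almost-idempotent quantum channels and approximate C\*-algebras. Preprint.

[Klartag, 2017] Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* 249; arXiv:1408.6322.

[Koehler, Lee and Vuong, 2024] Efficiently learning and sampling multimodal distributions with data-based initialization. Preprint.

[Ledoux, 2001] *The Concentration of Measure Phenomenon*. AMS.

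[Lee, Oveis Gharan and Trevisan, 2014] Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61.

[Liu, 2014] An optimal dimension-free upper bound for eigenvalue ratios. arXiv:1405.2213.

[Meilă, Shortreed and Xu, 2005] Regularized spectral learning. *AISTATS*.

[Motzkin and Straus, 1965] Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.

[Oveis Gharan and Trevisan, 2014] Partitioning into expanders. *SODA*.

[Prékopa, 1973] On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

[Rosasco, Belkin and De Vito, 2010] On learning with integral operators. *JMLR* 11.

[Schiebinger, Wainwright and Yu, 2015] The geometry of kernelized spectral clustering. *Ann. Statist.* 43.

[Shortreed and Meilă, 2005] Unsupervised spectral learning. *UAI*.

[Tang and Zhang, 2026] Sharp ratios for low-index Neumann eigenvalues on convex domains. arXiv:2607.05388.

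[von Luxburg, 2007] A tutorial on spectral clustering. *Statistics and Computing* 17.

[Walther, 2002] Detecting the presence of mixing with multiscale maximum likelihood. *JASA* 97.

## Proof of Theorem 1

We use five known facts.

**(F1)** Linear images of log-concave measures are log-concave. The convolution of a log-concave measure with a Gaussian density is a smooth, positive, log-concave function [Prékopa, 1973].

**(F2)** Let a probability measure be proportional to $e^{-|y-y_0|^2/2}$ times a log-concave measure. Then its covariance is at most $I$ [Brascamp and Lieb, 1976]. Every 1-Lipschitz $u$ satisfies $\Pr(|u-\mathbb Eu|>s)\le2e^{-s^2/2}$ [Ledoux, 2001].

**(F3)** Given at most $k$ finite Borel measures on $\mathbb R^k$, some affine hyperplane leaves at most half of each measure in each open half-space. This is the ham sandwich theorem.

**(F4)** If a graph has clique number $\omega$ and $p_a\ge0$, the sum of $p_ap_b$ over ordered adjacent pairs is at most $(1-1/\omega)(\sum_ap_a)^2$ [Motzkin and Straus, 1965].

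**(F5)** Let $\nu$ be a finite measure on $\mathbb R^d$ with a smooth, positive, log-concave density. Let $f$ be bounded, measurable and nowhere zero, with $\int f\,d\nu=0$. Then there are a 1-Lipschitz function $u$ and a disintegration of $\nu$ into measures on open intervals of lines, called *needles*. On almost every needle, $u$ is an arclength parameter, the density is log-concave, and $f$ has integral zero [Klartag, 2017, Theorems 1.4 and 1.5]. For $d=1$ take $u(z)=z$.

It is convenient to give each point its component label. Let $\mathcal X$ be the disjoint union of $K$ copies $\mathcal X_a$ of $\mathbb R^d$. Place $\mu_a$ on $\mathcal X_a$, and replace $U$ by the union of its copies. The similarity ignores labels, so $P$ annihilates functions with conditional mean zero given the position. Hence the numbers $\gamma_k(U)$ do not change.

Next we factor $S$. Put $H=2\Theta^{1/2}$ and $\varphi_x(z)=c_d\,e^{-|z-Hx|^2/2}$, with $c_d$ chosen so that $\int\varphi_x^2\,dz=1$. Then
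$$S(x,y)=\int\varphi_x(z)\varphi_y(z)\,dz.$$
Let $p_a=\int\varphi_x\,d\mu_a(x)$ and $p=\sum_ap_a$. By (F1), each $p_a$ is smooth, positive and log-concave. Write $\mathbb E_a[\,\cdot\,|z]$ and $\mathrm{Var}_a(\,\cdot\,|z)$ for the mean and variance under the probability measure $\varphi_x(z)\,d\mu_a(x)/p_a(z)$.

**Lemma 6** *For $f\in L^2(\pi)$ put $F_a(z)=\mathbb E_a[f|z]$, $v_a(z)=\mathrm{Var}_a(f|z)$ and $F=\sum_ap_aF_a/p$. Then $F_a$ is smooth, $|\nabla F_a|^2\le v_a$, and*
$$\mathcal E(f)=\sum_{a,b}e_{ab},\qquad e_{ab}=\int\big(v_a+(F_a-F)^2\big)\,p_ap_b\,dz. \tag{3}$$

**Proof** Let $G(z)=\int f^2\varphi_x(z)\,d\mu(x)$. Since $\int Gp\,dz=\|f\|^2$, the function $G$ is finite almost everywhere. As $G(z)e^{|z|^2/2}$ is convex, $G$ is finite everywhere. The integrals defining $F_a$ are therefore, up to a Gaussian factor, everywhere convergent Laplace transforms, and we may differentiate under the integral sign. This gives $\nabla F_a(z)=\mathrm{Cov}_a(f,Hx\,|\,z)$. By (F1) and (F2), the conditional covariance of $Hx$ is at most $I$. Cauchy–Schwarz gives the gradient bound.

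Also $\langle f,Pf\rangle=\int F^2p^2\,dz$, so $\mathcal E(f)=\int(G-pF^2)\,p\,dz$. Finally, $G-pF^2=\sum_ap_a\big(v_a+(F_a-F)^2\big)$. ∎

Fix $k>K$, and write $\gamma=\gamma_{k+1}(U)$ and $\beta=\gamma_k(U)$. Taking $C_0$ large, we may assume
$$\gamma>10^{12}\beta. \tag{4}$$
Let $L=I-1_UP1_U$, acting on $L^2(U,\pi)$. Its spectrum consists of $k$ eigenvalues in $[0,\beta]$ and a subset of $[\gamma,1]$. Since $S>0$, only constants have zero energy. As $k\ge2$, it follows that $\beta>0$.

The next lemma finds the wells. It belongs to the line of results in [Davies, 1982], [Lee, Oveis Gharan and Trevisan, 2014] and [Oveis Gharan and Trevisan, 2014]. Its constants must not depend on $k$. To achieve this we alternate an extension step with an error-reduction step, a pattern used in [Kitaev, 2024].

**Lemma 7** *Under (4) there are disjoint sets $A_1,\dots,A_k\subseteq U$ with $\gamma_1(A_j)\le16\beta$ and $\gamma_2(A_j)\ge\gamma/2$ for every $j$.*

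**Proof** Let $t=\sqrt{\gamma/\beta}>10^6$ and $T=e^{-tL/\gamma}$. The operator $T$ is symmetric, preserves positivity, and has $T1_U\le1$. Define $W(A,B)=\langle1_A,T1_B\rangle$. Add a point $\dagger$, at which all functions vanish, and set $W(A,\dagger)=W(\dagger,A)=\int_A(1-T1_U)\,d\pi$. Then
$$\mathcal T(f):=\langle f,(I-T)f\rangle=\tfrac12\iint(f(x)-f(y))^2\,dW,\qquad\mathcal T(f)\le\frac t\gamma\,\mathcal E(f).$$

For $A\subseteq U$ let $\partial A=W(A,A^c)$, where the complement includes $\dagger$. An *$\eta$-family* is a collection of disjoint subsets of $U$, each of positive volume and with $\partial A\le\eta\,\pi(A)$.

For $h\ge0$, Cheeger's sweep argument gives
$$\int_0^\infty\partial\{h^2>s\}\,ds=\tfrac12\iint|h(x)^2-h(y)^2|\,dW\le\sqrt{2\mathcal T(h)}\,\|h\|,$$
while $\int_0^\infty\pi\{h^2>s\}\,ds=\|h\|^2$. Since $\sqrt{32/t}<1/100$, we obtain:

(∗) If $h\ge0$ is nonzero and $\mathcal E(h)\le16\beta\|h\|^2$, then some $B\subseteq\{h>0\}$ of positive volume has $\partial B\le\pi(B)/100$.

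*Error reduction.* Let $B_1,\dots,B_m$ be a $\frac14$-family, and put $h_j=(T1_{B_j}-\frac12)_+$. These functions have disjoint supports, because $\sum_jT1_{B_j}\le1$. We have
$$\int_{B_j}h_j\,d\pi\ge\tfrac12\pi(B_j)-\partial B_j\ge\tfrac14\pi(B_j),$$
so $\|h_j\|^2\ge\pi(B_j)/16$. Truncation does not increase $\mathcal E$, so the spectral theorem gives
$$\mathcal E(h_j)\le\langle1_{B_j},Le^{-2tL/\gamma}1_{B_j}\rangle\le\max(\beta,\gamma e^{-2t})\,\pi(B_j)\le16\beta\|h_j\|^2. \tag{5}$$
By (∗), there is a $\frac1{100}$-family of the same size $m$.

*Extension.* Let $B_1,\dots,B_m$ be a $\frac1{100}$-family with $0\le m<k$. Map $U$ to $\mathbb R^k$ by the first $k$ eigenfunctions of $L$. Apply (F3) to the images of the measures $\pi|_{B_j}$ and to a point mass at the origin. The hyperplane must contain the origin. It therefore defines a nonzero combination $f$ of the eigenfunctions such that each of $\{f>0\}$ and $\{f<0\}$ holds at most half of every $B_j$.

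Since $\mathcal E(f_+)+\mathcal E(f_-)\le\mathcal E(f)\le\beta\|f\|^2$, statement (∗) applies to $f_+$ or to $f_-$. We get a set $B$ with $\partial B\le\pi(B)/100$ and $\pi(B\cap B_j)\le\pi(B_j)/2$ for all $j$.

Call $j$ *bad* if $W(B_j\setminus B,B)>\pi(B_j)/16$, and let $N$ be the union of the bad sets. Then $\pi(N)\le16\,\partial B\le0.16\,\pi(B)$, so
$$\partial(B\setminus N)\le\partial B+\pi(N)\le0.17\,\pi(B)\le\tfrac14\pi(B\setminus N).$$
If $j$ is not bad, then
$$\partial(B_j\setminus B)\le\big(\tfrac1{100}+\tfrac1{16}\big)\pi(B_j)\le\tfrac14\pi(B_j\setminus B).$$
Thus $B\setminus N$, the bad sets $B_j$, and the sets $B_j\setminus B$ for the other $j$ form a $\frac14$-family of size $m+1$.

*Conclusion.* Start from the empty family and alternate the two steps. We reach disjointly supported functions $h_1,\dots,h_k$ satisfying (5). Put $A_j=\{h_j>0\}$, so that $\gamma_1(A_j)\le16\beta$.

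Disjointly supported functions satisfy $\mathcal E(\sum_ig_i)\le2\sum_i\mathcal E(g_i)$, since at most two of them change along any edge. Suppose $\gamma_2(A_j)<\gamma/2$. A two-dimensional space witnessing this, together with the $h_i$ for $i\ne j$, would give $\gamma_{k+1}(U)<\gamma$. This is a contradiction. ∎

Let $A$ be any one of the wells, and put $\alpha=\gamma_1(A)\le16\beta\le\gamma/4$. Since $\alpha<\gamma_2(A)$, the infimum defining $\alpha$ is attained. Taking absolute values does not increase energy, so there is a minimizer $\psi\ge0$ with $\|\psi\|=1$. It vanishes outside $A$ and satisfies $P\psi=(1-\alpha)\psi$ on $A$.

From now on, $F_a$, $F$, $v_a$ and $e_{ab}$ are the quantities of Lemma 6 for $f=\psi$. Put $q=Fp=\int\psi\varphi_x\,d\mu$. Then
$$\int q^2\,dz=1-\alpha\ge\tfrac12,\qquad\sum_{a,b}e_{ab}=\alpha. \tag{6}$$

The following lemma adapts the concentration argument of [Gromov and Milman, 1983] to a walk that can make long jumps between components.

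**Lemma 8** *Let $\eta=1/(8K^3)$. There is a number $1\le\Lambda\le C\gamma^{-1/2}\log^{3/2}(2K)$ such that every 1-Lipschitz $u:\mathbb R^d\to\mathbb R$ has an interval $J$ of length $\Lambda$ with $\int_{u\notin J}q^2\,dz\le\eta$.*

**Proof** Let $(X,Z)$ have the law $\psi(x)\varphi_x(z)q(z)\,d\mu(x)\,dz/(1-\alpha)$. Then $X$ has law $\psi^2\pi$, and $Z$ has density $q^2/(1-\alpha)$.

*A Poincaré inequality.* For bounded $g$, the eigenvalue equation gives
$$(1-\alpha)\,\mathbb E\,\mathrm{Var}(g(X)|Z)=\tfrac12\iint\psi(x)\psi(y)(g(x)-g(y))^2\,dQ=\mathcal E(\psi g)-\alpha\|\psi g\|^2.$$
The part of $\psi g$ orthogonal to $\psi$ has squared norm $\mathrm{Var}\,g(X)$. So the right side is at least $(\gamma_2(A)-\alpha)\mathrm{Var}\,g(X)\ge\frac\gamma4\mathrm{Var}\,g(X)$.

Hence conditional expectation given $Z$ has squared norm at most $1-\gamma/4$ on centered functions of $X$. Its adjoint has the same norm, so
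$$\mathrm{Var}\,G(Z)\le\frac4\gamma\,\mathbb E\,\mathrm{Var}(G(Z)|X)\qquad\text{for bounded }G. \tag{7}$$

*The size of a jump.* For $x\in\mathcal X_a$, let $m(x)$ be the mean of $u$ under the probability density proportional to $\varphi_xp_a$. Put $\xi=|u(Z)-m(X)|$ and
$$q_{a,s}(z)=\int\psi(x)\varphi_x(z)\,1\{|u(z)-m(x)|>s\}\,d\mu_a(x).$$
We use Cauchy–Schwarz, then (F2) for the density $\varphi_xp_a$, and then $\int\varphi_xp_a\,dz\le D(x)$:
$$\int q_{a,s}^2\,dz\le\int\psi(x)^2\int_{|u-m(x)|>s}\varphi_xp_a\,dz\,d\mu_a(x)\le2e^{-s^2/2}\int_{\mathcal X_a}\psi^2\,d\pi.$$
Cauchy–Schwarz in $z$ and then in $a$ yields
$$\Pr(\xi>s)=\frac1{1-\alpha}\sum_a\int q\,q_{a,s}\,dz\le2\sqrt K\,e^{-s^2/4}.$$
With $M=2\sqrt{\log(16\sqrt K/\eta)}\ge2$, integration gives
$$\mathbb E\big[\xi^21\{\xi>M\}\big]\le2\sqrt K(M^2+4)e^{-M^2/4}\le\eta M^2/4. \tag{8}$$

*Iteration.* Let $b$ be a median of $u(Z)$ and let $\ell=4M/\sqrt\gamma\ge M$. For $i\ge0$ put $t_i=\Pr(u(Z)>b+2i\ell)$. Let $\chi$ equal $0$ up to $b+(2i+1)\ell$, equal $1$ from $b+(2i+2)\ell$ on, and be linear in between. Then $\mathrm{Var}\,\chi(u(Z))\ge t_{i+1}/2$.

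The difference $|\chi(u(Z))-\chi(m(X))|$ is at most $\xi/\ell$. It vanishes when $\xi\le M$ and $u(Z)\le b+2i\ell$. By (7) and (8),
$$\frac{t_{i+1}}2\le\frac4\gamma\cdot\frac{M^2(t_i+\eta/4)}{\ell^2}=\frac{t_i+\eta/4}4.$$
Thus $t_i\le2^{-i}+\eta/4$, which is at most $\eta/2$ for $i=\lceil\log_2(4/\eta)\rceil$. The same holds for the lower tail. Take $\Lambda=4i\ell$. ∎

We now prove an inequality in the opposite direction for a single log-concave measure.

**Lemma 9** *Let $\nu$ be as in (F5), and let $N$ be a Borel set holding at least a third of its mass. There is a 1-Lipschitz $u$ such that, for every smooth $h\ge0$ and every bounded interval $J$,*
$$\int_{u\in J}h\,d\nu\le6|J|\int|\nabla h|\,d\nu+6\int_Nh\,d\nu.$$

**Proof** If $N$ has full measure, there is nothing to prove. Otherwise apply (F5) to $1_N-\nu(N)/\nu(\mathbb R^d)$. On almost every needle, $N$ holds at least a third of the mass. It suffices to prove the inequality on one such needle, parametrized by $u$, with probability density $\rho$.

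Extend $\rho$ to the endpoints by continuity, and let $s_0$ be a mode. The set $E=\{\rho\ge\rho(s_0)/6\}$ is an interval. If its right endpoint $s_1$ is interior to the needle, log-concavity gives $\rho(s_1+y)\le\rho(s_0+y)/6$ for $y>0$. So the mass to the right of $E$ is at most a sixth of the mass to the right of $s_0$. The same holds on the left. Hence $E$ has mass at least $5/6$, and $N\cap E$ has mass at least $1/6$. In particular,
$$\inf_{N\cap E}h\le6\int_Nh\rho.$$

For $s\in E$ and any $t$, we have $\rho\ge\min(\rho(s),\rho(t))\ge\rho(t)/6$ between $s$ and $t$. Therefore
$$h(t)\rho(t)\le h(s)\rho(t)+6\int|h'|\rho.$$
Take the infimum over $s\in N\cap E$, and integrate over $t\in J$. ∎

Let $Q_{ab}$ be the restriction of $Q$ to $\mathcal X_a\times\mathcal X_b$. Its total mass is $\int p_ap_b\,dz$. Say that $A$ *owns* the pair $\{a,b\}$ if $A\times\mathcal X$ holds more than half of the mass of $Q_{ab}$ and more than half of the mass of $Q_{ba}$. We allow $a=b$. Put $m_{ab}=\int F^2p_ap_b\,dz$.

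**Lemma 10** *If $A$ does not own $\{a,b\}$, then $m_{ab}\le C\Lambda^2(e_{ab}+e_{ba})+2\eta$.*

**Proof** Since $m_{ab}=m_{ba}$, we may assume that $A\times\mathcal X$ holds at most half of $Q_{ab}$. Let $d\nu=p_ap_b\,dz$, which satisfies the hypotheses of (F5). We have
$$\int\mathbb E_a[1_A|z]\,d\nu=Q_{ab}(A\times\mathcal X)\le\tfrac12\nu(\mathbb R^d).$$
By Markov's inequality, $N=\{z:\mathbb E_a[1_A|z]\le3/4\}$ holds at least a third of $\nu$. Since $\psi$ vanishes outside $A$, Cauchy–Schwarz gives $F_a^2\le\frac34(F_a^2+v_a)$ on $N$. That is, $F_a^2\le3v_a$ on $N$.

Take $u$ from Lemma 9, and then $J$ from Lemma 8. With $h=F_a^2$ and the gradient bound of Lemma 6,
$$\int_{u\in J}F_a^2\,d\nu\le12\Lambda\Big(\int F_a^2\,d\nu\Big)^{1/2}\Big(\int v_a\,d\nu\Big)^{1/2}+18\int v_a\,d\nu.$$
Write $m=m_{ab}$ and $e=e_{ab}$, both finite by (6). We have $F^2\le2F_a^2+2(F_a-F)^2$ and $\int F_a^2\,d\nu\le2(m+e)$. Also $\int_{u\notin J}F^2\,d\nu\le\eta$, because $F^2p_ap_b\le q^2$. Consequently
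$$m\le24\Lambda\sqrt{2(m+e)e}+36e+\eta\le\tfrac12(m+e)+576\Lambda^2e+36e+\eta.$$
Rearranging proves the lemma. ∎

**End of the proof.** The wells are disjoint, so each pair is owned by at most one of them. Thus at least $k-K$ wells own no pair $\{a,a\}$. One of these owns at most $K^2/(2(k-K))$ pairs in all. Choose it as $A$.

The pairs owned by $A$ form a graph without loops on $\{1,\dots,K\}$. Its clique number $\omega$ satisfies $\omega\le K$ and $\omega(\omega-1)\le K^2/(k-K)$. Hence
$$\omega\le1+\frac K{\sqrt{k-K}}.$$

By (F4), at every $z$ the sum of $p_ap_b$ over the ordered pairs not owned by $A$ is at least $p^2/\omega$. Multiply by $F^2$ and integrate. By (6) and Lemma 10,
$$\frac1{2\omega}\le\sum_{(a,b)\text{ not owned}}m_{ab}\le2C\Lambda^2\alpha+2K^2\eta.$$
The last term equals $1/(4K)\le1/(4\omega)$. Since $\alpha\le16\beta$ and $\Lambda^2\le C\log^3(2K)/\gamma$, we conclude that $\gamma\le C\,\omega\log^3(2K)\,\beta$. This is (2). ∎

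## Proof of Theorem 3

We first treat one weight vector, by the operator method of [Rosasco, Belkin and De Vito, 2010].

**Lemma 11** *Fix $\theta$, $\kappa\in(0,1]$ and $\delta'\in(0,1)$. Let $U=\{D\ge\kappa/2\}$ and $s=(1+\sqrt{2\log(2/\delta')})/\sqrt n$. With probability at least $1-\delta'$, either $\kappa(\theta)<\kappa$, or $|\hat\gamma_k(\theta)-\gamma_k(U)|\le4s/\kappa$ for all $k$.*

**Proof** We may assume $s\le\kappa/2$, since otherwise the claim is trivial. Consider the average of $n$ i.i.d. Hilbert space vectors of norm at most $b$. By a variance bound and the bounded differences inequality, it is within $bs$ of its mean with probability at least $1-\delta'/2$.

Apply this to $\varphi_X$, of norm $1$. Apply it also to $1_U(X)\,\varphi_X\otimes\varphi_X/D(X)$, of Hilbert–Schmidt norm at most $2/\kappa$. The first application gives $|\hat D_i-D(X_i)|\le s$ for all $i$. If $\kappa(\theta)\ge\kappa$, then every $X_i$ lies in $U$, and $|\hat D_i/D(X_i)-1|\le2s/\kappa$.

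Consider
$$\mathcal M=\int_U\frac{\varphi_x\otimes\varphi_x}{D(x)}\,d\mu(x),\qquad\hat{\mathcal M}=\frac1n\sum_i\frac{\varphi_{X_i}\otimes\varphi_{X_i}}{\hat D_i}.$$
The map $\Phi f=\int_Uf\varphi_x\,d\mu$ satisfies $\Phi^*\Phi=1_UP1_U$ and $\Phi\Phi^*=\mathcal M$. So these two operators have the same nonzero eigenvalues. Likewise $\hat{\mathcal M}$ has the nonzero eigenvalues of the sample random walk, and its norm is $1$.

Replacing $\hat D_i$ by $D(X_i)$ changes $\hat{\mathcal M}$ by at most $2s/\kappa$ in operator norm. By the second application, the result is within $2s/\kappa$ of $\mathcal M$. Weyl's inequality finishes the proof. ∎

We now discretize the weights. For a coordinate $l$ and independent $X,X'\sim\mu$, the function $t\mapsto\mathbb E\,e^{-t(X^{(l)}-X'^{(l)})^2}$ is continuous and nonincreasing on $[0,\infty]$, where the value at $\infty$ is the limit. Choose $0=t_{l,0}<\dots<t_{l,n}=\infty$ so that it drops by at most $1/n$ between consecutive points. Then
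$$h_{l,i}(x,y)=e^{-t_{l,i}(x^{(l)}-y^{(l)})^2}-e^{-t_{l,i+1}(x^{(l)}-y^{(l)})^2}$$
takes values in $[0,1]$, vanishes for $x=y$, and has mean at most $1/n$.

Let $\bar h_{l,i}$ be its average over pairs of distinct sample indices, and let $n'=\lfloor n/2\rfloor$. Following [Hoeffding, 1963], write $n'\bar h_{l,i}$ as an average of sums over $n'$ disjoint pairs. Jensen's inequality gives
$$\mathbb E\,e^{n'\bar h_{l,i}}\le\big(1+(e-1)/n\big)^{n'}\le e.$$
So with probability at least $1-\delta/2$, all $dn$ averages are at most $C\log(2dn/\delta)/n$.

Given $\theta$, round each coordinate down to its grid, obtaining $\theta'$. Use primes for quantities computed with $\theta'$. The difference $S'-S$ lies in $[0,1]$ and is at most a sum of $d$ of the functions $h_{l,i}$. Hence
$$\tau^2:=\frac1{n^2}\sum_{i,j}\big(S'(X_i,X_j)-S(X_i,X_j)\big)^2\le\frac{Cd\log(2dn/\delta)}n.$$
Also $\hat D_i'\ge\hat D_i\ge\kappa(\theta)$ and $\frac1n\sum_i(\hat D_i'-\hat D_i)^2\le\tau^2$. It follows that the matrices with entries $S(X_i,X_j)/(n\sqrt{\hat D_i\hat D_j})$, for $\theta$ and for $\theta'$, differ by at most $2\tau/\kappa(\theta)^2$ in Frobenius norm. Their eigenvalues differ by no more.

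Apply Lemma 11 to all $n^d$ grid vectors and all $\kappa\in\{1/n,\dots,n/n\}$, with $\delta'=\delta/(2n^{d+1})$. Since $\kappa(\theta)\ge1/n$, one of these values satisfies $\kappa(\theta)/2\le\kappa\le\kappa(\theta)\le\kappa(\theta')$.

For $C_1$ large enough, the following therefore holds with probability at least $1-\delta$. For every $\theta$ there are a grid vector $\theta'$ and a set $U$ with
$$|\hat\gamma_k(\theta)-\gamma'_k(U)|\le\varepsilon_n(\theta)/2\qquad\text{for all }k.$$
Theorem 1 for $\theta'$ and $U$, together with $R(K,k)\ge1$, gives the claim. ∎

## Proof of Corollary 4

On the event of Theorem 3, no $k>K$ is accepted. This proves the first statement, and the second when $K=1$.

Now let $K\ge2$, and let the supports be compact and at distance at least $\rho>0$ from each other. In this proof, constants may depend on $\mu$. Take $\Theta=tI$ with $t$ large, and put $D_a(x)=\int S(x,y)\,d\mu_a(y)$.

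By compactness, every ball of radius $\rho/2$ centered in the support of $\mu_a$ has $\mu_a$-mass at least $c$. So on that support, $D_a\ge ce^{-t\rho^2/4}$ and $D-D_a\le e^{-t\rho^2}$. Clustering by component and using (1) gives
$$\gamma_K\le Ce^{-3t\rho^2/4}.$$
For large $t$ we also have $D\le2D_a$ on the support of $\mu_a$.

Let $f$ satisfy the $K$ conditions $\int fD_a\,d\mu_a=0$. In the notation of Lemma 6,
$$\int F_ap_a^2\,dz=0,\qquad\int f^2D_a\,d\mu_a=\int(v_a+F_a^2)\,p_a^2\,dz.$$
After normalization, $p_a^2$ is a log-concave density. It is also a mixture of Gaussians with covariance $I/2$ whose centers lie in a set of diameter $O(\sqrt t)$. Its covariance therefore has trace $O(t)$.

The Poincaré constant of a log-concave distribution is at most a universal multiple of this trace [Kannan, Lovász and Simonovits, 1995]. By Lemma 6, $\int F_a^2p_a^2\,dz\le Ct\int v_ap_a^2\,dz$. Summing over $a$ and using (3) gives $\|f\|^2\le Ct\,\mathcal E(f)$. Thus $\gamma_{K+1}\ge c/t$.

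Fix an integer $t$ so large that $\gamma_{K+1}>R_K\gamma_K$. For this $t$, the similarity is bounded below on the support of $\mu$ by some $\kappa>0$, and so are all population and sample degrees. Hence $\varepsilon_n\to0$. By Lemma 11, $\hat\gamma_K$ and $\hat\gamma_{K+1}$ converge in probability to $\gamma_K$ and $\gamma_{K+1}$. So $K$ is accepted with probability tending to one, while a larger value is accepted with probability at most $1/n$. ∎
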